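\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{$\bigtriangleup$\par\medskip}

\begin{document}

\noindent {\bf Approximability of the two-machine cross-docking problem with precedence constraints of bounded degree}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\small {\bf Abstract.} We consider makespan minimization on two machines when every operation of the first machine precedes at most $d$ operations of the second. For arbitrary durations we give a randomized polynomial algorithm with ratio $2-(2-o(1))\ln\ln d/\ln d$ as $d\to\infty$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that the coefficient of $\ln\ln d/\ln d$ cannot be raised above $4\ln2\approx2.77$, even for unit durations. Under these assumptions the approximation threshold is therefore $2-\Theta(\ln\ln d/\ln d)$. Under the same assumptions the unit-time problem with exactly three successors per first-machine operation has no polynomial-time approximation scheme, whereas with two successors it is known to be polynomially solvable.}

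\noindent {\small {\bf Keywords:} cross-docking, precedence constraints, semidefinite programming, hardness of approximation.}\\

\section*{Introduction}

At a cross-docking terminal, goods pass from arriving vehicles to customer orders without being put into storage. One crew unloads the vehicles and another assembles the orders. An order has to wait for every vehicle that carries a part of it, so the unloading sequence determines how long the two crews can work at the same time.

In scheduling terms the crews are two machines, and the contents of the vehicles define a bipartite precedence graph. Minimizing the length of the schedule is the problem $F2|CD|C_{\max}$. A schedule in which the machines never work together is at most twice as long as an optimal one. A vehicle usually serves a limited number $d$ of orders, and we ask how far below 2 this lets the ratio go.

Put $\lambda(d)=\ln\ln d/\ln d$. We show that a randomized polynomial algorithm attains the ratio $2-(2-o(1))\lambda(d)$. If the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every $\varepsilon>0$ and all large $d$ no such algorithm attains $2-(4\ln2+\varepsilon)\lambda(d)$. We do not determine where the true coefficient lies between $2$ and $4\ln 2$.

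Chen and Lee \cite{CL} proved the problem strongly NP-hard and gave an approximation algorithm based on Johnson's rule. Prot and Rapine \cite{PR} studied list scheduling, decomposition into components and graphs of bounded degree. For unit durations, Romanova \cite{Rom} bounded the error of a greedy rule in terms of the degrees and solved the case of exactly two successors in polynomial time. Her error bound compares the schedule with a machine load plus a minimum degree. Such a comparison cannot give more than $2-O(\ln d/d)$, because in some graphs the machines can overlap for only an $O(\ln d/d)$ fraction of the time \cite{ASSW}. We know of no earlier guarantee for this problem with a larger gain. The factor-2 hardness results for related scheduling problems \cite{BK,Sve,JO} do not describe the dependence on the degree.

The closest results concern graphs. The function $\lambda(d)$ governs the approximability of vertex cover in bounded degree, by Halperin's algorithm \cite{Hal} and the conditional lower bound of Austrin, Khot and Safra \cite{AKS}. We use the Gaussian rounding of the former and the edge sampling of the latter. Vertex cover is easy in bipartite graphs, however. The difficulty here is that both machines must be supplied with work at once. Hardness under such balance conditions was derived from small-set expansion by Raghavendra, Steurer and Tulsiani \cite{RST}. Their method was extended to vertex expansion in bounded degree \cite{LRV} and to bicliques \cite{Man}, and our reduction belongs to this line.

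\section{Problem statement}

Machine $M_1$ processes a set $V_1$ of $n$ operations, and machine $M_2$ a set $V_2$ of $m$ operations. An operation $v\in V=V_1\cup V_2$ has rational duration $p_v>0$, and $p(X)=\sum_{v\in X}p_v$. Each machine processes one operation at a time, without preemption. An arc $(a,b)\in E\subseteq V_1\times V_2$ forbids $b$ to start before $a$ is complete. The least possible length of a schedule is denoted by $C^*$. An algorithm \emph{has ratio $\alpha$} if it runs in polynomial time and, with probability at least $1/2$, returns a solution within a factor $\alpha$ of the optimum.

Call an instance \emph{$d$-sparse} if
$$\sum_{(a,b)\in E}\min\{p_a,p_b\}\le d\,p(V).$$
This holds if every operation has at most $d$ successors, and also if every operation has at most $d$ predecessors. Extending the notation of \cite{Rom}, let $D_d$ be the class of unit-time instances in which every operation of $V_1$ has exactly $d$ successors.

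A pair $(X,Y)$ with $X\subseteq V_1$ and $Y\subseteq V_2$ is \emph{free} if no arc leads from $X$ to $Y$.

\begin{lemma}\label{free}
(a) Let $X\subseteq X'$ and $Y\subseteq Y'$, and let $(X,Y')$ and $(X',Y)$ be free. Then one can construct a schedule of length
$$p(V)-\min\{p(X'\setminus X),p(Y)\}-\min\{p(X),p(Y'\setminus Y)\}.$$
In particular, one free pair $(X,Y')$ gives the length $p(V)-\min\{p(X),p(Y')\}$.

(b) Some free pair $(X,Y)$ has $p(X)\ge p(V_1)-C^*/2$ and $p(Y)\ge p(V_2)-C^*/2$.
\end{lemma}
\begin{pf}
(a) Use four consecutive phases: $V_1\setminus X'$ alone; $X'\setminus X$ in parallel with $Y$; $X$ in parallel with $Y'\setminus Y$; and $V_2\setminus Y'$ alone. For one pair take $X'=X$ and $Y=\emptyset$.

(b) In an optimal schedule, let $X$ consist of the operations of $V_1$ that end after time $C^*/2$, and $Y$ of the operations of $V_2$ that start no later than $C^*/2$.
\end{pf}

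Section 2 presents the algorithm, together with a variant of ratio $2-\Omega(1/\sqrt{\ln n})$ for arbitrary graphs. Section 3 proves the conditional lower bound and its analogue for $1|prec|\sum w_jC_j$. Section 4 treats the class $D_3$.

\section{Approximation algorithm}

Scale the durations so that $p(V)=2$. Then $C^*\ge1$, and only instances with $C^*$ close to 1 are difficult. By Lemma \ref{free}(b), such an instance has a free pair containing about half of the work of each machine. The algorithm relaxes the search for this pair and rounds the result to a smaller free pair.

The parameters are $0<\eta\le1/5$ and $0<L\le\min\{10^{-3},\eta/4\}$. Put $\gamma=7L$. Call a vector $y\in[0,1]^V$ \emph{admissible} if
$$y_a+y_b\le1\quad((a,b)\in E),\qquad \sum_{v\in V_i}p_vy_v\ge\tfrac12-2L\quad(i=1,2).$$
For such a vector define
$$H_i(y)=\{v\in V_i: y_v>\tfrac12+\gamma\},\qquad R_i(y)=\{v\in V_i: y_v\ge\tfrac12-\gamma\}.$$
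The pairs $(H_1(y),R_2(y))$ and $(R_1(y),H_2(y))$ are free.

We use one round of the Lov\'asz--Schrijver relaxation \cite{LS}. Maximize $\sum_v p_vZ_{0v}$ over positive semidefinite matrices $Z$ indexed by $V\cup\{0\}$, subject to $Z_{00}=1$, $Z_{vv}=Z_{0v}$, and the following condition: for every $u\in V\cup\{0\}$, the row $(Z_{uv})_{v\in V}$ equals $Z_{u0}x^u$ for an admissible vector $x^u$. Multiplying the admissibility inequalities by $Z_{u0}$ shows that this condition is linear in $Z$.

Write $x=x^0$. On every arc $Z_{ab}=0$, since $Z_{ab}\ge0$ and $Z_{aa}+Z_{ab}\le Z_{a0}$. The vector $x^u$ may be read as $x$ conditioned on $u$ belonging to the pair. The use of conditioning to handle balance constraints comes from \cite{RT}. As is customary, we treat semidefinite solutions and normal variables as exact.

\medskip
{\it Algorithm $SD$.}

{\it Step 1.} Record the schedule of length 2 that processes $V_1$ and then $V_2$. Solve the relaxation. If it is infeasible, return the recorded schedule.

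{\it Step 2.} For $y=x$ and for every $y=x^u$ with $x_u>0$, apply Lemma \ref{free}(a) to the pairs $(H_1(y),R_2(y))$ and $(R_1(y),H_2(y))$, separately and together. Record the schedules.

{\it Step 3.} For $i=1,2$ let $q_i$ be the largest number with $p(\{v\in V_i:x_v\ge q_i\})\ge\eta$. Put
$$U_i=\{v\in V_i: x_v\ge q_i,\ |x_v-\tfrac12|\le\gamma\}.$$

{\it Step 4.} Draw jointly normal variables $g_v$, $v\in U_1\cup U_2$, with mean 0 and covariances
$$\rho_{uv}=\frac{Z_{uv}-x_ux_v}{\sqrt{x_u(1-x_u)x_v(1-x_v)}}.$$
This matrix is positive semidefinite and has unit diagonal. Put $\varphi=L\ln(1/L)$, and define $t$ by $\Pr(g_v\ge t)=\varphi$. Mark the operations with $g_v\ge t$. For every arc with both ends marked, discard an end of smaller duration. The remaining marked operations form a free pair. Record its schedule and return the shortest recorded schedule.

\medskip
The next lemma describes the instances that Steps 1 and 2 do not settle.

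\begin{lemma}\label{alt}
Either Steps 1 and 2 record a schedule of length at most
$$\bigl(2-(2-58\eta-30L)L\bigr)C^*,$$
or the relaxation is feasible and the following hold for $i=1,2$:

(i) $p(U_i)\ge\eta/2$;

(ii) $0\le1-x_a-x_b\le(1-\eta)L$ for every arc $(a,b)$ from $U_1$ to $U_2$;

(iii) for every $u\in U_i$, the operations $v\in U_i$ with $\rho_{uv}>5\gamma$ have total duration less than $2L$.
\end{lemma}
\begin{pf}
If $C^*\ge1+L$, then $2\le(2-2L+2L^2)C^*$ and Step 1 suffices. Let $C^*<1+L$. Then $|p(V_i)-1|<L$. The indicator vector of the pair from Lemma \ref{free}(b) is admissible and gives a feasible matrix of rank one. Hence
\begin{equation}\label{value}
\sum_{v\in V}p_vx_v\ge2-C^*.
\end{equation}

Every admissible $y$ satisfies $\frac12-2L\le(\frac12-\gamma)(1+L)+p(R_i(y))$, so $p(R_i(y))\ge4L$. If $p(H_i(y))\ge2L$ for some $i$ and some $y$ of Step 2, we obtain a schedule of length at most $2-2L\le(2-2L)C^*$. We may therefore assume that
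\begin{equation}\label{light}
p(H_i(y))<2L\quad\mbox{for $i=1,2$ and all $y$ of Step 2.}
\end{equation}
Put $h_i=p(H_i(x))$. Both sets $R_i(x)\setminus H_i(x)$ have duration at least $2L$. The two pairs together therefore give a schedule of length $2-h_1-h_2$.

Put $\alpha_i=\frac12-q_i$. Since $h_i<\eta$, we have $\alpha_i\ge-\gamma$. The operations of $V_i$ with $x_v>q_i$ have total duration less than $\eta$. Bounding $x_v$ by $q_i$, by $\frac12+\gamma$ or by $1$, as appropriate, gives
\begin{equation}\label{quant}
\sum_{v\in V_i}p_vx_v\le(\tfrac12-\alpha_i)p(V_i)+\eta(\gamma+\alpha_i)+\tfrac12h_i.
\end{equation}
The left side is at least $\frac12-2L$. It follows that $(1-\eta)\alpha_i\le4L+\eta\gamma$, and so $\alpha_i\le\gamma$. Consequently $U_i=\{v\in V_i:x_v\ge q_i\}\setminus H_i(x)$ and $p(U_i)\ge\eta-2L$. This proves (i).

Add the two inequalities (\ref{quant}), using (\ref{value}) and $|\alpha_i|\le\gamma$. We get
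$$2-h_1-h_2\le2C^*-2(\alpha_1+\alpha_2)+4\gamma L+8\eta\gamma.$$
If $\alpha_1+\alpha_2\ge(1-\eta)L$, the right side is at most $2C^*-2L+58\eta L+28L^2$. Since $1\le C^*<1+L$, the first alternative holds. Otherwise (ii) holds, because $1-x_a-x_b\le\alpha_1+\alpha_2$ for $a\in U_1$ and $b\in U_2$.

Finally, let $u,v\in U_i$ and $v\notin H_i(x^u)$. Then
$$Z_{uv}-x_ux_v=x_u(x^u_v-x_v)\le2\gamma(\tfrac12+\gamma).$$
The denominator of $\rho_{uv}$ is at least $\frac14-\gamma^2$, so $\rho_{uv}\le5\gamma$. Thus (iii) follows from (\ref{light}).
\end{pf}

\begin{thm}\label{upper}
For every $\varepsilon\in(0,1)$ and all sufficiently large $d$, algorithm $SD$ with $L=\lambda(d)$ and $\eta=\varepsilon/60$ has ratio
$$2-(2-\varepsilon)\frac{\ln\ln d}{\ln d}$$
on $d$-sparse instances with arbitrary durations.
\end{thm}
\begin{pf}
Asymptotic notation refers to $d\to\infty$ with $\varepsilon$ fixed, and is uniform in the instance. For large $d$ we have $58\eta+30L\le\varepsilon$, so we may assume (i)--(iii) of Lemma \ref{alt}. It suffices to show that, with probability $1-o(1)$, both sides of the pair from Step 4 have duration at least $2L$. The usual estimates of the normal tail give
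$$t^2=(2+o(1))\ln\ln d,\qquad e^{-t^2/2}=O(t\varphi).$$
In particular $\gamma t^2=o(1)$.

We first estimate the total duration $W_i$ of the marked operations of $U_i$. Its mean is $\varphi\,p(U_i)$. Let $\Gamma(\rho)$ be the probability that two standard normal variables with correlation $\rho$ are both at least $t$. Then $\Gamma(0)=\varphi^2$, and by Plackett's identity
$$\Gamma'(\rho)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}>0.$$
For $\rho\le5\gamma$ this gives $\Gamma(\rho)\le\varphi^2+5\gamma e^{-t^2+5\gamma t^2}=(1+o(1))\varphi^2$. For other $\rho$ we use $\Gamma(\rho)\le\varphi$. By (iii), (i) and $L=o(\varphi)$,
$$\E W_i^2\le(1+o(1))\varphi^2p(U_i)^2+2L\varphi\,p(U_i)=(1+o(1))(\E W_i)^2.$$
By Chebyshev's inequality, with probability $1-o(1)$ both $W_i$ are at least $\eta\varphi/4\ge3L$.

Next we estimate the discarded duration. Let $(a,b)$ be an arc from $U_1$ to $U_2$. Since $Z_{ab}=0$, property (ii) gives, for large $d$,
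$$1+\rho_{ab}=1-\Bigl(1+\frac{1-x_a-x_b}{x_ax_b}\Bigr)^{-1/2}\le\frac{(1-\eta)L}{2(\frac12-\gamma)^2}\le(2-\eta)L.$$
The variance of $g_a+g_b$ is $2(1+\rho_{ab})$. Hence both ends are marked with probability at most
$$\Pr(g_a+g_b\ge2t)\le\exp\Bigl(-\frac{t^2}{(2-\eta)L}\Bigr)\le d^{-1-\eta/2}.$$
As the instance is $d$-sparse, the expected discarded duration is at most $2d^{-\eta/2}=o(L)$. By Markov's inequality the discarded duration is below $L$ with probability $1-o(1)$.
\end{pf}

When the degrees are very large, it is better to round with the theorem of Arora, Rao and Vazirani, as Karakostas \cite{Kar} did for vertex cover. That theorem \cite[Theorem 1]{ARV} concerns $N$ unit vectors whose squared distances satisfy the triangle inequality and have average $\Omega(1)$. It finds, in randomized polynomial time, two sets of $\Omega(N)$ vectors with all squared distances between the sets $\Omega(1/\sqrt{\ln N})$.

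\begin{thm}
For some constant $c>0$, the problem $F2|CD|C_{\max}$ with $n\ge2$ has an algorithm with ratio $2-c/\sqrt{\ln n}$.
\end{thm}
\begin{pf}
Take $\eta=1/100$ and $L=c/\sqrt{\ln n}$ with $c$ small. Add to the relaxation the inequalities $Z_{uv}+Z_{vw}\le Z_{0v}+Z_{uw}$ for $u,v,w\in V_1$. They hold for the rank-one matrix used in Lemma \ref{alt}, so that lemma remains valid. Its first alternative gives the ratio $2-L$. Assume therefore (i)--(iii).

Let $Z$ be the Gram matrix of vectors $e_u$. Put $z_a=2e_a-e_0$ for $a\in U_1$ and $z_b=e_0-2e_b$ for $b\in U_2$. These are unit vectors. For $u,v\in U_1$,
$$\|z_u-z_v\|^2=4(x_u+x_v-2Z_{uv}).$$
These numbers satisfy the triangle inequality, and they are at least 1 when $\rho_{uv}\le5\gamma$. On an arc, $\|z_a-z_b\|^2=4(1-x_a-x_b)\le4L$. So two operations of $U_1$ with a common successor in $U_2$ are at squared distance at most $16L$.

Take $\lfloor400np_a\rfloor$ copies of each $z_a$. By (i) there are between $n$ and $800n$ vectors in all. By (iii), each is at squared distance less than 1 from at most $800Ln\le n/2$ of them. The cited theorem now gives two subsets of $U_1$, each of duration $\Omega(1)$, at squared distance more than $16L$ if $c$ is small. No operation of $U_2$ has predecessors in both. One of the subsets therefore forms a free pair with a part of $U_2$ of duration at least $\eta/4$. For small $c$ the resulting schedule has length at most $2-L$.
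\end{pf}

\section{Hardness of approximation}

We represent a regular weighted graph on a set $\Omega$ by a symmetric stochastic matrix $P$. Let $\mu$ be the uniform measure on $\Omega$. For $S\subseteq\Omega$ put $e(S)=\E_\mu[1_S\cdot P1_S]$, the probability that a random edge has both ends in $S$. The \emph{Small-Set Expansion Hypothesis} \cite{RS} states that for every $\nu>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.

YES: some set $S$ with $\mu(S)=\delta$ has $e(S)\ge(1-\nu)\delta$.

NO: every set $S$ with $\mu(S)=\delta$ has $e(S)\le\nu\delta$.

\noindent By \emph{assumption} (H) we mean this hypothesis together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

We may suppose that $\delta|\Omega|$ is an integer at least 2, since other inputs are trivial. A random set of measure $\delta$ then has $\E\,e(S)\ge\delta^2/2$. So we may also suppose that $\delta\le2\nu$, as otherwise the NO case does not occur.

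Fix integers $Q,N\ge2$ and put
$$\theta=1-\frac1Q,\quad \sigma=\frac1{Q^2},\quad K=\Bigl\lceil\frac{\ln(1/\sigma)}\sigma\Bigr\rceil,\quad r=10N^{2Q},\quad \xi=\frac\sigma{20Kr}.$$
The constant $\nu$ is chosen last. Up to the end of the proof of Lemma \ref{gap}, asymptotic notation refers to $\nu\to0$ with $Q,N$ fixed, and is uniform in the input. Let $\ell=\lceil\sigma/\delta\rceil$ and $s=\lceil\xi/\delta\rceil$.

A \emph{word} consists of $K$ blocks of $\ell$ positions. In each block the last $s$ positions are called \emph{unlinked} and the others \emph{linked}. We generate a random pair of words $(\omega,\omega')$ as follows.

{\it Step 1.} For each linked position choose a uniform \emph{centre} $z\in\Omega$. The letters of $\omega$ and $\omega'$ in this position are drawn independently from $P(z,\cdot)$. In each unlinked position the two letters are independent and uniform.

{\it Step 2.} Erase each letter of $\omega'$ independently with probability $1/Q$, replacing it by $*$.

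{\it Step 3.} Shuffle every block of each word uniformly and independently.

\noindent Shuffled tuples of vertices are taken from \cite{RS,RST}. Words are also used to turn a sparse cut into an ordering in \cite{JO}. Here the erasures are one-sided, so in the YES case the first block meeting $S$ will almost never come earlier in $\omega'$ than in $\omega$.

Now we construct a unit-time instance. Choose $n$ and $m$ to be multiples of $(Q|\Omega|)^{K\ell}$, of polynomial size, such that
\begin{equation}\label{loads}
\tfrac12\le n/m\le1,\qquad |n/m-\theta\,2^{1/Q}|\le\sigma.
\end{equation}
Label $V_1$ and $V_2$ with words so that the label frequencies are exactly the distributions of $\omega$ and $\omega'$, respectively. Each $a\in V_1$ makes $r$ independent \emph{draws}. In a draw it samples $\omega'$ conditionally on $\omega$ being its own label, and takes as a successor a uniformly random operation labelled $\omega'$. Finally, for every operation with more than $rN$ predecessors, delete all arcs entering it. All degrees are now at most $10N^{2Q+1}$.

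The analysis rests on three lemmas.

\begin{lemma}\label{third}
In the NO case, let $u:\Omega\to[-1,1]$ satisfy $\E_\mu u^2\le B\delta$, where $B\ge1$. Then $\E_\mu|Pu|^3\le10B^2\nu^{1/6}\delta$.
\end{lemma}
\begin{pf}
Every set $T$ satisfies
$$e(T)\le\nu\delta\max\{1,\,2(\mu(T)/\delta)^2\}.$$
For $\mu(T)\le\delta$ this follows by enlarging $T$. Otherwise, a random subset of $T$ of measure $\delta$ retains each edge with probability at least $(\delta/\mu(T))^2/2$.

Put $\tau=\nu^{1/6}$, $T=\{|u|>\tau\}$ and $T'=\{|Pu|>2\tau\}$. Since $P$ does not increase the $L^2$ norm, $\mu(T\cup T')\le2B\delta/\tau^2$. On $T'$ we have $P1_T>\tau$. Hence
$$\tau\mu(T')\le e(T\cup T')\le8\nu\delta B^2/\tau^4.$$
Therefore $\E_\mu|Pu|^3\le2\tau\,\E_\mu(Pu)^2+\mu(T')\le2\tau B\delta+8\tau B^2\delta$.
\end{pf}

The next inequality has the form of the reverse hypercontractive bound of \cite{MORSS}. We prove it one coordinate at a time with a third-moment error, an approach used in \cite{DMN}.

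\begin{lemma}\label{mix}
In the NO case, uniformly over functions $f,f'$ on words with values in $[0,1]$,
$$\E[f(\omega)f'(\omega')]\ge\bigl(\E f(\omega)\cdot\E f'(\omega')\bigr)^{2Q}-o(1).$$
\end{lemma}
\begin{pf}
Average $f$ and $f'$ over the shuffles. We may then omit Step 3 and assume that both functions are symmetric within each block.

Go through the linked positions in turn. For each, reveal its centre and whether the letter of $\omega'$ is erased. Let $F_i$ and $F_i'$ be the conditional expectations of $f(\omega)$ and $f'(\omega')$ after $i$ positions. There are $I=O(1/\delta)$ linked positions. Once all are revealed, the two words are conditionally independent. With $k=2Q$ we obtain
$$\E[ff']=\E[F_IF_I']\ge\E[(F_IF'_I)^k].$$
It suffices to show that each step decreases $\E[(F_iF_i')^k]$ by at most $o(\delta)$.

Condition on everything revealed before step $i$, and write $F=F_{i-1}$, $F'=F'_{i-1}$. Let $u(z)$ be the expectation of $f-F$ given that the current letter of $\omega$ is $z$. Define $u'$ on $\Omega\cup\{*\}$ in the same way from $f'-F'$. Both functions take values in $[-1,1]$, and $\E_\mu u=0$.

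The letters of $\omega$ are conditionally independent. The current letter and the $s$ unlinked letters of its block are uniform. By symmetry, the projection of $f-F$ onto any one of these letters is given by the same function $u$. These projections are orthogonal, so Bessel's inequality applies. Arguing in the same way for $\omega'$, we get
$$\E_\mu u^2\le\frac1s\le\frac\delta\xi,\qquad \theta\,\E_\mu u'^2+\frac{u'(*)^2}Q\le\frac\delta\xi.$$

Let $z$ be the current centre. The increment $\Delta=F_i-F$ equals $(Pu)(z)$. The increment $\Delta'=F'_i-F'$ equals $u'(*)$ if the letter is erased, and $(Pu')(z)$ otherwise. Lemma \ref{third} with $B=2/\xi$, together with $|u'(*)|^3=O(\delta^{3/2})$, gives
\begin{equation}\label{cubes}
\E|\Delta|^3+\E|\Delta'|^3=o(\delta).
\end{equation}
Moreover $\E_\mu Pu=0$ and $\E\Delta'^2\ge\theta\,\E_\mu(Pu')^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{corr}
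|\E\Delta\Delta'|=\theta\,|\E_\mu[Pu\cdot Pu']|\le\sqrt{\theta\,\E\Delta^2\,\E\Delta'^2}.
\end{equation}

Expand the polynomial $(F+\Delta)^k(F'+\Delta')^k$ in the increments. The linear part has mean zero. The quadratic part has mean
$$\frac k2(FF')^{k-2}\Bigl((k-1)F'^2\,\E\Delta^2+2kFF'\,\E\Delta\Delta'+(k-1)F^2\,\E\Delta'^2\Bigr).$$
This is nonnegative by (\ref{corr}), because $k\sqrt\theta\le k-1$. The remaining terms are $O(|\Delta|^3+|\Delta'|^3)$, and (\ref{cubes}) completes the proof.
\end{pf}

\begin{lemma}\label{gap}
For sufficiently small $\nu$, the following holds with probability at least $0.9$.

In the YES case, $V_1$ and $V_2$ can be ordered so that, for every $k$, all predecessors of the $k$th operation from the end of $V_2$ are among the first $n(1-(k/m)^{1/\theta}+3\sigma)$ operations of $V_1$.

In the NO case, every free pair satisfies $|X||Y|\le2nm/N$.
\end{lemma}
\begin{pf}
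Consider the YES case. The \emph{level} of a word, and of an operation labelled by it, is the index of its first block containing a letter of $S$. If there is no such block, the level is $K+1$. Call a draw \emph{backward} if the successor has a smaller level than the operation making the draw.

If $\omega'$ has a smaller level than $\omega$, then before shuffling some position holds a letter of $S$ in $\omega'$ but not in $\omega$. For a linked position this has probability at most $2\nu\delta$, and for an unlinked one at most $\delta$. The total is at most
$$K(2\nu\delta\ell+\delta s)=K\xi+o(1)\le\frac{\sigma}{10r}.$$
So with probability at least $0.9$ at most $\sigma n$ operations make a backward draw. Put them first, and order the rest of $V_1$ by level. Order $V_2$ by level.

Let the $k$th operation from the end of $V_2$ have level $j$. Then
$$k/m\le(1-\theta\delta)^{\ell(j-1)}=e^{-\theta\sigma(j-1)}+o(1).$$
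The fraction of $V_1$ with level greater than $j$ is $e^{-\sigma j}+o(1)$ if $j\le K$, and is 0 if $j=K+1$. Since $e^{-\sigma K}\le\sigma$, in both cases this fraction is at least
$$e^{-\sigma(j-1)}-\sigma-o(1)\ge(k/m)^{1/\theta}-2\sigma.$$
Every predecessor has level at most $j$ or has made a backward draw. This proves the first statement.

Consider the NO case, and fix $X,Y$ with $|X||Y|\ge nm/N$. Let $f(\omega)$ be the fraction of the operations of $V_1$ labelled $\omega$ that lie in $X$. Define $f'$ from $Y$ in the same way. By Lemma \ref{mix}, the expected number of draws from $X$ into $Y$ is
$$nr\,\E[ff']\ge nr\,N^{-2Q}/2=5n.$$
The draws are independent, so there is none with probability at most $e^{-5n}$. There are at most $2^{3n}$ pairs $(X,Y)$. Hence, with probability at least $0.9$, every pair that is free before the deletion of arcs has $|X||Y|<nm/N$. The deletion affects at most $n/N\le m/N$ operations of $V_2$, which raises this bound by at most $nm/N$.
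\end{pf}

We can now prove the lower bound.

\begin{thm}\label{lower}
Assume (H). For every $\varepsilon>0$ and all sufficiently large $d$, the problem $F2|p_j=1,CD|C_{\max}$ on graphs with all degrees at most $d$ has no algorithm with ratio
$$2-(4\ln2+\varepsilon)\frac{\ln\ln d}{\ln d}.$$
\end{thm}
\begin{pf}
Use Lemma \ref{gap} with $N=Q^2\lceil\ln Q\rceil^2$. Asymptotic notation now refers to $Q\to\infty$.

In the YES case, process both machines in the orders given by the lemma, starting every operation as early as possible. Machine $M_1$ ends at time $n$. For some $k$, machine $M_2$ ends $k$ time units after its $k$th operation from the end becomes available. Substituting $y=(k/m)^{1/\theta}$, we obtain
$$C^*\le\max_{0\le y\le1}\bigl(n(1-y)+my^\theta\bigr)+3\sigma n.$$
By concavity $y^\theta\le2^{-\theta}+\theta\,2^{1/Q}(y-\frac12)$. Together with (\ref{loads}) this gives
\begin{equation}\label{yes}
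C^*\le\frac{n+2^{1/Q}m}2+4\sigma m=\frac{n+m}2\Bigl(1+\frac{\ln2}{2Q}+O(Q^{-2})\Bigr).
\end{equation}

In the NO case, put $k=\lfloor\sqrt{2nm/N}\rfloor+1$. In any schedule, some arc $(a,b)$ joins one of the last $k$ operations on $M_1$ to one of the first $k$ on $M_2$. Operation $a$ ends at time $n-k+1$ or later, and after that $M_2$ still has at least $m-k+1$ operations to process. Hence
\begin{equation}\label{no}
C^*\ge n+m-2\sqrt{2nm/N}=(n+m)\bigl(1-o(1/Q)\bigr).
\end{equation}

The quotient of the bounds (\ref{no}) and (\ref{yes}) is $2-(\ln2+o(1))/Q$. An algorithm with a smaller ratio, repeated a few times, would distinguish YES from NO with bounded error, contrary to (H). Given $d$, take the largest $Q$ with $10N^{2Q+1}\le d$. Then $\ln d=(4+o(1))Q\ln Q$, that is, $1/Q=(4+o(1))\lambda(d)$.
\end{pf}

The same graphs give a lower bound for the total weighted completion time on one machine.

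\begin{thm}\label{single}
Assume (H). For every $\varepsilon>0$ and all sufficiently large $d$, the problem $1|prec|\sum w_jC_j$ has no algorithm with ratio $2-(2+\varepsilon)\lambda(d)$, even if every job is comparable with at most $d$ others.
\end{thm}
\begin{pf}
Use Lemma \ref{gap} with $N=Q\lceil\ln Q\rceil^2$. As in \cite{BK}, give the jobs of $V_1$ duration 1 and weight 0, and the jobs of $V_2$ duration 0 and weight 1. In the YES case the optimum is at most
$$\sum_{k=1}^m n\bigl(1-(k/m)^{1/\theta}+3\sigma\bigr)\le nm\Bigl(\frac1{1+\theta}+3\sigma\Bigr).$$

In the NO case, take an optimal schedule without idle time. Let $y_i$ be the number of jobs of $V_2$ completed by time $n-i$. These jobs form a free pair with the last $i$ jobs of $V_1$, so $y_i\le m\min\{1,2n/(Ni)\}$. The cost is
$$nm-\sum_{i=1}^ny_i\ge nm\Bigl(1-\frac{2(1+\ln N)}N\Bigr)=nm\bigl(1-o(1/Q)\bigr).$$
The quotient of the two bounds is $2-(1+o(1))/Q$. The largest $Q$ with $10N^{2Q+1}\le d$ now satisfies $1/Q=(2+o(1))\lambda(d)$.
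\end{pf}

Known algorithms match Theorem \ref{single} up to the coefficient of $\lambda(d)$. The problem reduces to weighted vertex cover \cite{CS,AM}. For these partial orders the resulting graph has degree at most $(d+1)^2$, so Halperin's algorithm \cite{Hal} has ratio $2-(1-o(1))\lambda(d)$.

\section{The case of three successors}

The class $D_2$ is polynomially solvable \cite{Rom}. To transfer the lower bound to $D_3$, we reduce the number of successors while keeping exact track of the optimum. All durations in this section are 1.

A \emph{staircase} of length $k$ is a pair of sequences $(a_1,\ldots,a_k;\,b_1,\ldots,b_k)$ of distinct operations, with $a_i\in V_1$ and $b_j\in V_2$, such that $(a_i,b_j)\notin E$ whenever $j\le i$. If $k^*$ is the greatest length of a staircase, then
$$C^*=n+m-k^*.$$
Indeed, we can process the other operations of $V_1$, then each $a_i$ together with $b_i$, and then the rest of $V_2$. Conversely, take an optimal schedule with integer start times. The periods in which both machines work form a staircase of length at least $n+m-C^*$.

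Let $a$ have at least four successors. To \emph{split} $a$, replace it by two operations $a'$ and $a''$. Give two of its successors to $a'$ and the others to $a''$. Add to $V_2$ a new operation $y$ whose predecessors are $a'$ and $a''$. Then $a'$ has three successors, and $a''$ has one fewer than $a$ had.

\begin{lemma}\label{split}
A split increases $C^*$ by exactly 1.
\end{lemma}
\begin{pf}
Since $n+m$ grows by 2, we must show that $k^*$ grows by 1.

Take an old staircase of length $k$. We construct a new one of length $k+1$, using the fact that no old operation is a successor of both $a'$ and $a''$. If $k=0$, pair $a'$ with an old successor of $a''$. If $k\ge1$ and $a$ does not occur, choose $\tilde a\in\{a',a''\}$ that does not precede $b_1$, and take
$$(\tilde a,a_1,\ldots,a_k;\ b_1,y,b_2,\ldots,b_k).$$
Now let $a=a_i$. If $i<k$, insert $y$ immediately after $b_{i+1}$. If $i=k$, append any successor of $a$ as $b_{k+1}$. In both cases replace $a_i$ by $a'$ and $a''$, ordered so that the second does not precede $b_{i+1}$. The result is a staircase.

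Conversely, take a nonempty staircase of the new instance. Deleting the $j$th term of its first sequence and the $l$th term of its second leaves a staircase whenever $j\le l$. Let $l$ be the position of $y$, or the last position if $y$ is absent. Let $j$ be the last position occupied by $a'$ or $a''$, or 1 if both are absent. Then $j\le l$, and we make the deletion. If one of $a',a''$ remains, at position $i<j$, then neither of them precedes any of $b_1,\ldots,b_i$. It can therefore be replaced by $a$. We obtain an old staircase that is shorter by 1.
\end{pf}

\begin{thm}
Assume (H). There is $\varepsilon_0>0$ such that no algorithm has ratio $1+\varepsilon_0$ on the class $D_3$. In particular, $D_3$ has no polynomial-time approximation scheme.
\end{thm}
\begin{pf}
Write $W=n+m$. Fix $Q$ so large that (\ref{yes}) gives $C^*\le0.6W$ and (\ref{no}) gives $C^*\ge0.9W$. We may assume $W\ge30$. All degrees are bounded by a constant $d$.

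After $T\le dW$ splits every operation has at most three successors. Add three new operations to $V_2$, and use arcs to them to give every operation of $V_1$ exactly three successors. This last change increases the optimum by a number between 0 and 3. By Lemma \ref{split}, the optimum is now at most $0.7W+T$ in the YES case and at least $0.9W+T$ in the NO case. The quotient of these bounds is at least $(d+0.9)/(d+0.7)>1$.
\end{pf}

\end{document}
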